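# The Value of an Undated Record for Estimating a Curve with Sharp Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curve is observed with noise in two records. The first is dated, while for the second only the order of the observations in time is known. We ask how much the undated record can reduce the integrated mean squared error, assuming normal errors of known variances and a known Hölder class. For records of comparable size, the answer changes abruptly at Hölder exponent one. If the exponent is at most one, a single estimator asymptotically attains the minimax risk of the fully dated data, including its constant, for every fixed distribution of the missing dates. The time transformation between the records need only be monotone. If the exponent exceeds one, then for every estimator there is a fixed, continuously differentiable transformation under which its maximum risk is asymptotically no smaller than the minimax risk of the first record alone. For exponents at most one, we also find the minimax rate when the undated record is arbitrarily long and its dates have a Hölder continuous density bounded away from zero. A polynomially small fraction of dated observations then suffices for full efficiency. Finally, for these exponents and records of comparable size, we match the asymptotic risk of the correctly dated kernel smoother in polynomial time.

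## 1. Introduction

Suppose that a quantity has been recorded twice over a long period, and that the two records were not kept by the same clock. Ice cores are a standard example. Depth gives the order of the samples in a core, but their ages have to be estimated, and the age scales of different cores disagree. Bhaumik, Srivastava and Sengupta (2017) described such a pair of records by the model

$$
y_1(t)=m(t)+\epsilon_1(t),\qquad y_2(s)=m(g_0(s))+\epsilon_2(s),\tag{1.1}
$$

where $m$ is the common curve and $g_0$ is an unknown increasing time transformation. They argued that the sharp peaks of paleoclimatic curves should help registration, and proved the consistency of a kernel-matched estimator of $g_0$. Their reason for registering was that cores are scarce, so that the few available ones ought to be combined. This paper is about how much can be gained by combining them.

Much of the theory of registration concerns smooth curves or parametric transformations. Härdle and Marron (1990) and Kneip and Engel (1995) studied shape invariant models, and Bigot and Gendre (2013) obtained minimax rates for the mean of shifted curves. General transformations of smooth curves were treated through landmarks by Kneip and Gasser (1992), through penalized fitting by Ramsay and Li (1998), and through dynamic time warping by Wang and Gasser (1997). Arias-Castro and Zheng (2020) studied the estimation of the shift of a known template, including templates with jumps.

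The closest work is that of Bhaumik and Sengupta (2017). They proved the consistency of the Nadaraya–Watson estimator of $m$ computed from the registered and pooled data. They derived a mean squared error only for the hypothetical estimator that uses the true $g_0$. In their simulation, the integrated mean squared error was 8.2 for the first record alone, 6.1 after registration and pooling, and 3.8 with the true transformation. It is natural to ask whether the last gap can be closed, and what must be assumed about $g_0$ to close it.

We show that for rough curves it can be closed asymptotically, and that monotonicity of $g_0$ is enough. Our estimator discards the nominal times of the second record and keeps only their order. Let $m$ lie in a known Hölder class of exponent $\alpha$, let the errors be normal with known variances, and let the records be of comparable size. If $\alpha\le1$, then for every fixed $g_0$ the undated record is worth as much as a perfectly dated one, in the sense that the ratio of the risks tends to one. The transformation may have jumps, flat stretches or a singular part. If $\alpha>1$, there are continuously differentiable transformations under which the second record is asymptotically worth nothing. Sharp features are therefore what makes pooling possible when little is known about the clock.

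The reason is as follows. With $n$ observations, the curve is resolved on the scale $h=n^{-1/(2\alpha+1)}$, and about $1/h$ of its parameters are estimated. If $\alpha\le1$, dating errors that are small compared with $h$ do no harm. A monotone function is differentiable almost everywhere, and for this reason it can be described to such accuracy by $o(1/h)$ bits. The dated record can select that description at negligible cost. If $\alpha>1$, the dates are needed to the much finer accuracy $h^\alpha$, and the argument fails.

Several ingredients are borrowed. The aim of matching an arbitrary oracle procedure follows the work of Horowitz, Klemelä and Mammen (2006) on additive models. Efficiency at each fixed value of a nuisance parameter is understood as in Stone (1975). Aggregation over candidate values of a nuisance parameter was used by Gaïffas and Lecué (2007), and our aggregation rule is the mirror averaging of Juditsky, Rigollet and Tsybakov (2008) and Dalalyan and Tsybakov (2012). Quantization across scales goes back to Birman and Solomjak (1967). The conversion of one Gaussian experiment into another by randomization is familiar from Brown and Low (1996).

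The model and the estimator are described in § 2. In § 3 we establish efficiency for rough curves and its failure for smooth ones. In § 4 we allow the undated record to be much longer than the dated one, and find the minimax rate. A computable estimator is given in § 5, and § 6 contains some concluding remarks. All proofs are in the Appendix.

## 2. Model and Methodology

Let

$$
y_{1i}=m(t_i)+\epsilon_{1i}\quad(i=1,\ldots,n_1),\qquad y_{2j}=m(u_j)+\epsilon_{2j}\quad(j=1,\ldots,n_2).\tag{2.1}
$$

The $t_i$ are a random sample from a distribution $\mu$ on $[0,1]$ with density $f_1$. The dates $u_1\le\cdots\le u_{n_2}$ are the ordered values of a random sample from an unknown distribution $\nu$ on $[0,1]$. The errors have mean zero and positive variances $\sigma_1^2$ and $\sigma_2^2$. The two samples of times and all the errors are mutually independent. We observe the pairs $(t_i,y_{1i})$ and the sequence $y_{21},\ldots,y_{2n_2}$, but not the $u_j$.

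Model (1.1), with randomly sampled times and any non-decreasing $g_0$ taking values in $[0,1]$, reduces to (2.1) when the second record is sorted by its nominal times. In that case $\nu$ is the distribution of $g_0(s)$.

Let $\mathcal H(\alpha,L)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\ldots,p$, where $p=\lceil\alpha\rceil-1$, are bounded by $L$, and which satisfy $|m^{(p)}(x)-m^{(p)}(y)|\le L|x-y|^{\alpha-p}$. The curve belongs to a known class $\mathcal M\subset\mathcal H(\alpha,L)$. We write

$$
n=n_1+n_2,\qquad r_n=n^{-2\alpha/(2\alpha+1)},\qquad \|f\|^2=\int_0^1f^2f_1,\qquad R(\tilde m;m,\nu)=E\|\tilde m-m\|^2 .
$$

There are two benchmarks. The minimax risk over $\mathcal M$ based on the first record alone is denoted by $R^{\rm one}$. The minimax risk over $\mathcal M$ in the *dated experiment*, where the $u_j$ are observed and $\nu$ is known, is denoted by $R^{\rm dat}(\nu)$.

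We use the following rule repeatedly. Given candidate functions $f_\omega$ bounded by $L$, a prior $\pi$ on the index $\omega$, and a validation sample $(x_i,y_i)$, $i\le v$, with error variance $\tau^2$, the *mirror average* is

$$
\hat f=\frac1{v+1}\sum_{p=0}^v\int f_\omega\,\pi_p(d\omega),\qquad
\pi_p(d\omega)\propto\exp\Big[-\frac1\lambda\sum_{i\le p}\{y_i-f_\omega(x_i)\}^2\Big]\pi(d\omega),\tag{2.2}
$$

where $\lambda=2\tau^2+8L^2$.

Fix, for the moment, $\delta\in\{1/4,1/5,\ldots\}$ and $M=2^J$ with $J\ge1$. Divide $[0,1]$ into equal bins $B_1,\ldots,B_M$. Here and below, the intervals of a partition are closed on the right, and the first also contains zero. The first $\lceil(1-\delta/4)n_1\rceil$ dated observations form the training part, the next $\lfloor\delta n_1/8\rfloor$ the validation part, and the last $\lceil n_1/\log n_1\rceil$ the reserve.

*Step 1: chronologies.* Let $G(k)$ be the number of $u_j$ in the first $k$ bins. For a dyadic interval $I$ of level $l=l(I)<J$, that is, of length $2^{-l}$, let $\Lambda_I$ be the tent function of height one on $I$. Let $2d_I$ be the number of $u_j$ in the left half of $I$ minus the number in the right half. Successive interpolation at midpoints gives

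$$
G(k)=n_2k/M+\sum_Id_I\Lambda_I(k/M).
$$

A *chronology* $\mathbf z$ consists of a level $l^*\in\{0,\ldots,J\}$ and an integer $z_I$ for each $I$. It defines

$$
G_{\mathbf z}(k)=n_2k/M+\sum_Iq_{l(I)}z_I\Lambda_I(k/M),\qquad q_l=2^{-|l-l^*|/4}\,q/12,\qquad q=\delta^2n_2/M .
$$

For a given $l^*$, the *true chronology* is obtained by rounding each $d_I/q_{l(I)}$ towards zero. Since $\sum_lq_l\le q$, it satisfies

$$
\max_k|G_{\mathbf z}(k)-G(k)|\le q.\tag{2.3}
$$

The prior $\pi$ on chronologies takes $l^*$ to be uniform. Independently at each level, it draws a positive integer $a$ with probability $2^{-a}$. It then draws the $z_I$ of that level independently, with probabilities proportional to $\exp(-a|z|^{1/3})$.

*Step 2: pooling.* Given $\mathbf z$, allot to $B_k$ the training observations with $t_i\in B_k$ and the undated observations whose ranks satisfy

$$
G_{\mathbf z}(k-1)+q<j\le G_{\mathbf z}(k)-q .
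$$

Let $w_k$ be the total precision (sum of inverse variances) of the allotted observations, and let $Z_k$ be their precision-weighted mean.

*Step 3: a candidate curve.* In the dated experiment, the expected precision in $B_k$ is

$$
W_k(\nu)=n_1\mu(B_k)/\sigma_1^2+n_2\nu(B_k)/\sigma_2^2 .
$$

We say that $w=(w_k)$ *covers* $\nu$ if

$$
w_k\ge(1-\delta)W_k(\nu)+\delta^2n/M\qquad(k=1,\ldots,M).\tag{2.4}
$$

Among the distributions covered by $w$, choose $\nu_w$ so as to minimize $R^{\rm dat}$ to within $1/n$. Choose an estimator $T_w$ that is minimax to within $1/n$ in the dated experiment for $\nu_w$. Lemma A.2 converts $T_w$ into a function of $Z=(Z_k)$, by applying it to artificial dated records generated from $Z$. The result is the candidate $f_{\mathbf z}$. If $w$ covers no distribution, put $f_{\mathbf z}=0$.

*Step 4: averaging.* Let $\hat m_{\delta,M}$ be the mirror average of the $f_{\mathbf z}$ on the validation part, or zero if the three parts of the first record overlap. The proposed estimator $\hat m$ is the mirror average of the $\hat m_{\delta,M}$ on the reserve, with prior weights proportional to $2^{-1/\delta-J}$. It uses no information about $\nu$.

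## 3. Efficiency

The price of the missing dates is measured by the expected description length

$$
D_M(\nu)=\min_{l^*}E\log\{1/\pi(\mathbf z)\},
$$

where $\mathbf z$ is the true chronology for $l^*$. For $1\le\beta\le2$, let $\mathcal N_\beta$ be the set of distributions with a density $\nu'$ such that $1/2\le\nu'\le2$ and $|\nu'(x)-\nu'(y)|\le2|x-y|^{\beta-1}$. We first show that every fixed clock has a description much shorter than the number of bins.

**Theorem 3.1.** *Fix $\delta$.*

*(a) For every distribution $\nu$ on $[0,1]$, $D_M(\nu)=o(M)$ as $M\to\infty$ and $M/n_2\to0$.*

*(b) If $\nu\in\mathcal N_\beta$ and $M\le n_2$, then $D_M(\nu)\le C_\delta(M^{1/\beta}+M^2/n_2)$.*

The next step is to compare $\hat m$ with the best estimator that has all the dates.

**Theorem 3.2.** *Assume the following.*

**A1** *The density $f_1$ is known, bounded, and bounded away from zero. The errors are normal with known variances.*

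**A2** *$0<\alpha\le1$, and $\gamma m\in\mathcal M$ whenever $m\in\mathcal M$ and $0\le\gamma\le1$.*

*Suppose that, for some $\kappa>0$, $n_1\mu(B)+n_2\nu(B)\ge\kappa n|B|$ for every interval $B\subset[0,1]$. If $\delta\le\delta_0(\kappa)$, $n_1\ge n_0(\delta,\kappa)$ and $M\le n/(\log n)^2$, then*

$$
\sup_{m\in\mathcal M}R(\hat m;m,\nu)\le(1+C\delta)R^{\rm dat}(\nu)+C\delta^{-3}M^{-2\alpha}+C_\delta\frac{D_M(\nu)+\log M\log n_1}{n_1}.\tag{3.1}
$$

*The constants do not depend on $\nu$, $M$ or the sample sizes, and $C$ does not depend on $\delta$.*

These two results lead to the main theorem.

**Theorem 3.3.** *Let Assumptions A1 and A2 hold, along with*

**A3** *$n\to\infty$ and $n_1/n\to\xi\in(0,1)$.*

*Then, for every fixed distribution $\nu$ on $[0,1]$,*

$$
\sup_{m\in\mathcal M}R(\hat m;m,\nu)=R^{\rm dat}(\nu)+o(r_n).
$$

*If $\mathcal M=\mathcal H(\alpha,L)$, then $\sup_mR(\hat m;m,\nu)/R^{\rm dat}(\nu)\to1$.*

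The proportion $\xi$ of dated observations may be as small as we please. The curve need not have any landmarks, and $g_0$ need not be identifiable. Assumption A2 allows $\mathcal M$ to be a Hölder ball, or its intersection with a Sobolev ball, a Besov ball or a cone of shape-restricted functions. The proof does not require the asymptotic constant of $R^{\rm dat}(\nu)$ to be known, or even to exist.

We now show that the restriction $\alpha\le1$ is sharp. In the next theorem $u_j=g(s_j)$, where the $s_j$ are an ordered uniform sample on $[0,1]$. The estimator is allowed to see the $s_j$, and its risk is written as $R(\tilde m;m,g)$.

**Theorem 3.4.** *Let Assumptions A1 and A3 hold, along with*

**A2\*** *$\alpha>1$, and $\mathcal M$ is convex and contains the zero function and the function $t\mapsto bt$ for some $b>0$.*

*There is a probability distribution $\Pi$, depending only on $\alpha$, on increasing bijections $g$ of $[0,1]$ that satisfy $1/2\le g'\le3/2$ and are Hölder of every order below $\alpha$, with the following property. For every sequence of estimators $\tilde m_n$ and for $\Pi$-almost every $g$,*

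$$
\liminf_{n\to\infty}\ r_n^{-1}\Big\{\sup_{m\in\mathcal M}R(\tilde m_n;m,g)-R^{\rm one}\Big\}\ge0 .
$$

*If $\mathcal M=\mathcal H(\alpha,L)$, it follows that $\liminf\sup_mR(\tilde m_n;m,g)/R^{\rm one}\ge1$.*

In both theorems the clock is held fixed as $n$ grows, so the contrast between them is due to the curve.

## 4. Number of dated observations needed

We now drop Assumption A3 and let the undated record be arbitrarily long. It can then improve the rate of convergence. Put

$$
\rho=n^{-\frac{2\alpha}{2\alpha+1}}+n_1^{-\frac{2\alpha\beta}{2\alpha\beta+1}}+(n_1n_2)^{-\frac{\alpha}{\alpha+1}},\qquad
\vartheta=\frac{\max(1,\,2\alpha+1/\beta)}{2\alpha+1}.\tag{4.1}
$$

**Theorem 4.1.** *Let Assumption A1 hold, and let $0<\alpha\le1$, $\mathcal M=\mathcal H(\alpha,L)$, $1\le\beta\le2$ and $n_2\ge n_1$.*

*(a) There are positive constants $c$ and $C$ such that, for all sufficiently large $n_1$,*

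$$
c\rho\le\inf_{\tilde m}\sup_{m\in\mathcal M,\,\nu\in\mathcal N_\beta}R(\tilde m;m,\nu)\le\sup_{m\in\mathcal M,\,\nu\in\mathcal N_\beta}R(\hat m;m,\nu)\le C\rho .
$$

*(b) If $n_1/n^\vartheta\to\infty$, then $\sup_mR(\hat m;m,\nu)/R^{\rm dat}(\nu)\to1$ uniformly over $\nu\in\mathcal N_\beta$.*

The first term of $\rho$ is the rate for fully dated data, and the second is the cost of not knowing $\nu$. The third comes from the random fluctuation of the dates about the quantiles of $\nu$. It can dominate the other two when $2\alpha+1/\beta<1$. The estimator $\hat m$ attains the rate without knowing $\beta$.

The exponent in part (b) cannot be lowered, because $\rho/r_n\to\infty$ when $n_1/n^\vartheta\to0$. For example, let $\alpha=1/2$ and let the density of the dates be Lipschitz. The threshold for full efficiency is then $n^{3/4}$ dated observations out of $n$.

For $\beta=1$, the rate is $n_1^{-2\alpha/(2\alpha+1)}$ however large $n_2$ may be. Hence, when $\xi$ is small, no estimator can make the convergence in Theorem 3.3 uniform over all $\nu$.

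## 5. A computable estimator

The estimator $\hat m$ calls on minimax procedures and is not meant for computation. If the benchmark is the pooled kernel smoother, a simpler construction is available.

Let $K$ be a kernel, $h$ a bandwidth and $A\ge16$ an integer. Divide $[0,1]$ into $N=\lceil1/(Ah)\rceil$ equal blocks, and now put $q=\lceil nh/A^2\rceil$. A *path* is a sequence of integers $0=a_0\le a_1\le\cdots\le a_N\le n_2/q$. It allots to the $k$th block the undated observations with ranks $(a_{k-1}+1)q<j\le a_kq$. These are given equally spaced working dates across the block, in their order.

On each block, the candidate curve is the Nadaraya–Watson smoother of the allotted observations together with the first $\lceil(1-2A^{-1/2})n_1\rceil$ dated ones. An observation with (working) date $x$ and variance $\sigma^2$ has weight $K\{(x-t)/h\}/\sigma^2$ at $t$. The result is truncated to $[-L,L]$, with $0/0=0$.

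Take the mirror average over all paths, with the uniform prior, on the next $\lfloor A^{-1/2}n_1\rfloor$ dated observations. Replace it by zero if these overlap the reserve. Finally, let $\check m$ be the mirror average over $16\le A\le n$ on the reserve, with weights proportional to $2^{-A}$.

**Theorem 5.1.** *Let $0<\alpha\le1$, and let Assumption A3 hold, along with*

**A1\*** *The density $f_1$ is bounded and bounded away from zero, and the error variances are known. The $\epsilon_{1i}$ are identically distributed, with $E\exp(s\epsilon_{1i})\le\exp(s^2\tau^2/2)$ for all $s$, where $\tau$ is known and is used in (2.2).*

**A4** *$K$ is a symmetric Lipschitz probability density vanishing outside $[-1,1]$, and $hn^{1/(2\alpha+1)}$ is bounded away from zero and infinity.*

*Then $\check m(t)$ can be computed in a number of operations polynomial in $n$. For every fixed $\nu$, uniformly over $m\in\mathcal H(\alpha,L)$,*

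$$
R(\check m;m,\nu)\le\int_h^{1-h}\left[\{K_h*m(t)-m(t)\}^2+\frac{\int K^2}{h\,w(t)}\right]f_1(t)\,dt+o(r_n),\tag{5.1}
$$

*where $K_h=K(\cdot/h)/h$, $w(t)=n_1f_1(t)/\sigma_1^2+n_2\nu'(t)/\sigma_2^2$, and $\nu'$ is the density of the absolutely continuous part of $\nu$.*

The integral in (5.1) is the usual approximation to the risk of the precision-weighted kernel smoother of the correctly dated data. The second record enters the variance with its full precision.

## 6. Discussion

We have determined what an undated record adds to a dated one. For a curve of Hölder exponent at most one, and records of comparable size, it adds asymptotically as much as a dated record would. For a smoother curve it may add nothing. This supports the view of Bhaumik, Srivastava and Sengupta (2017) that curves with sharp features call for a theory different from that of growth curves.

The results have limitations. They are asymptotic, and we report no simulation or data analysis. The speed of convergence in Theorems 3.3 and 5.1 depends on the clock. The curve is estimated on the time scale of the first record, under integrated squared error, and both records are assumed to measure exactly the same curve. The comparison with the minimax risk relies on normal errors and a known class.

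Our estimators average over alignments. We have not shown that substituting a single estimated transformation, such as the kernel-matched one, is efficient. That question remains open, as does the case of a growing number of undated records.

## Appendix: Proofs of theoretical results

The letters $c$ and $C$ denote positive constants that may depend on the fixed quantities in the assumptions, but not on $m$, $\nu$, $\delta$, $M$, $A$ or the sample sizes. A subscript indicates further dependence. The Kullback–Leibler divergence is denoted by $\mathcal K$. Averaging a randomized estimator over its randomization does not increase its risk, so randomization is used freely. We need three standard facts.

**(F1)** (Bernstein's inequality.) A sum of independent variables with values in $[0,C]$, whose mean is at most $a$, differs from its mean by more than $\delta a$ with probability at most $2\exp(-c\delta^2a)$, for $0<\delta\le1$.

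**(F2)** (Kolmogorov and Tikhomirov, 1959.) For $0<x\le1$, the class $\mathcal H(\alpha,L)$ contains an $x^\alpha$-net in the supremum norm with at most $\exp(C/x)$ elements.

**(F3)** (Assouad's lemma; see Tsybakov, 2009, Theorem 2.12.) Let models be indexed by $\tau\in\{0,1\}^N$. Suppose that on the $k$th of $N$ disjoint cells the curve depends only on $\tau_k$, and that its two versions there are at squared distance at least $d$. If changing one coordinate changes the law of the data by a divergence of at most $C$, then every estimator has maximum risk at least $cNd$.

We also use the following inequality of Dalalyan and Tsybakov (2012, Theorem 1 and § 5.1).

**Lemma A.1.** *Let the validation sample be independent and identically distributed, with regression function $\theta$ bounded by $L$ and errors $e$, independent of the design, such that $E\exp(se)\le\exp(s^2\tau^2/2)$ for all $s$. For every probability measure $\pi^*$, the mirror average (2.2) satisfies*

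$$
E\|\hat f-\theta\|^2\le\int\|f_\omega-\theta\|^2\,\pi^*(d\omega)+\frac{\lambda\,\mathcal K(\pi^*,\pi)}{v+1},
$$

*where the norm is that of $L^2$ of the design distribution.*

We always apply it conditionally on everything except the validation sample. Thus $\pi^*$ may depend on $m$ and on the unobserved dates.

**Proof of Theorem 3.1.** For $a\ge1$ we have $\sum_{z\in\mathbb Z}\exp(-a|z|^{1/3})\le1+Ce^{-a}$. Hence, for any positive integers $a_l$,

$$
\log\frac1{\pi(\mathbf z)}\le\log(J+1)+\sum_{l<J}\{a_l(1+S_l)+C2^le^{-a_l}\},\qquad S_l=\sum_{l(I)=l}|z_I|^{1/3}.\tag{A.1}
$$

(a) Take $l^*=J$. At level $l$, the true chronology satisfies

$$
|z_I|\le|d_I|/q_l=12\delta^{-2}\,2^{5(J-l)/4}\,(2^l|d_I|/n_2).
$$

Therefore

$$
ES_l\le C_\delta M2^{-7(J-l)/12}e_l,\qquad e_l=2^{-l}\sum_{l(I)=l}E(2^l|d_I|/n_2)^{1/3}.
$$

Let $p_l$ be the function equal to $2^l\nu(I)$ on each interval $I$ of level $l$. On $I$ we have $2^l|Ed_I|/n_2=|p_{l+1}-p_l|/2$. Also, $\operatorname{var}(d_I)\le n_2\nu(I)$. Subadditivity of the cube root and Jensen's inequality give

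$$
e_l\le\int_0^1|p_{l+1}-p_l|^{1/3}+(M/n_2)^{1/6}.
$$

Under Lebesgue measure, $(p_l)$ is a non-negative martingale, so it has a finite limit almost everywhere. The functions $|p_{l+1}-p_l|^{1/3}$ thus tend to zero almost everywhere. They are bounded in $L^3$, so their integrals also tend to zero. It follows that $\sum_{l<J}ES_l=o(M)$. Taking all $a_l=a$ in (A.1), we obtain $\limsup D_M(\nu)/M\le Ce^{-a}$. Since $a$ is arbitrary, part (a) follows.

(b) Let $l^*$ be the smallest integer with $2^{l^*}\ge\max(M^{1/\beta},M^2/n_2)$. Then $l^*\le J$. At level $l$ we have $|Ed_I|\le Cn_22^{-l\beta}$. Since $n_22^{-l}\ge1$, Rosenthal's inequality gives $E(d_I-Ed_I)^8\le C(n_22^{-l})^4$. Consequently,

$$
\{E(d_I/q)^8\}^{1/8}\le C_\delta\{2^{(l^*-l)\beta}+2^{(l^*-l)/2}\}.
$$

Put $i=|l-l^*|$. If $l\le l^*$, then $E|z_I|^{1/3}\le C_\delta2^{3i/4}$, because $\beta\le2$. If $l>l^*$, then $E|z_I|^{1/3}\le Ez_I^8\le C_\delta2^{-2i}$, because $z_I$ is an integer. In both cases $ES_l\le C_\delta2^{l^*}2^{-i/4}$. With $a_l=1+i$, inequality (A.1) yields $D_M(\nu)\le C_\delta2^{l^*}+CJ^2$. As $J^2\le CM^{1/\beta}$, part (b) follows. ∎

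The next lemma supplies the conversion used in Step 3. An arbitrary estimator need not be stable under small errors in the dates. We therefore add artificial noise to the data, and let mirror averaging shift that noise so as to cancel the errors. The auxiliary variable $H$ in the statement is needed only for Theorem 3.4. In Step 3 it takes a single value.

**Lemma A.2.** *Let Assumption A1 hold, with $n_2=0$ allowed. Let $0<\delta\le1/4$, $\gamma=1-2\delta$, $n\ge n_0(\delta)$ and $M\le n/(\log n)^2$, where $M$ need not be a power of two. Suppose that $w$ covers $\nu$. Let $(T_H)$ be a measurable family of estimators in the dated experiment for $\nu$, and let $Q$ be a distribution for $H$.*

*There is an estimator $S(Z)$, bounded by $L$, with the following property. Suppose that the $Z_k$ are independent $N(\theta_k,1/w_k)$ variables, that $|\theta_k|\le L$ and $|m|\le L$, and that $|m-\theta_k|\le\Delta$ on $B_k$ for each $k$. Then, for every distribution $P$ of $H$,*

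$$
E\|S(Z)-m\|^2\le(1+C\delta)\int R(T_H;\gamma m,\nu)\,P(dH)+C\delta^{-3}\Big\{\Delta^2+\frac{1+\mathcal K(P,Q)}n\Big\}.
$$

*Proof.* Let $\theta$ be the step function equal to $\theta_k$ on $B_k$. Draw artificial times $x_1,\ldots,x_n$ as in the dated experiment, and let $\sigma_{(i)}^2$ be the error variance belonging to $x_i$. Assign to $x_i$ the variance $\tau_i^2=\sigma_{(i)}^2/\gamma$. Draw $v=\lceil\delta^2n\rceil$ further times from $f_1$, and assign to each the variance $\tau_i^2=4\sup f_1$.

The sum of $\tau_i^{-2}$ over the times in $B_k$ has mean at most $(1-2\delta)W_k(\nu)+\delta^2n/(2M)$. Apply (F1) with $a=W_k(\nu)+\delta^2n/(2M)$. By (2.4), all these sums are at most the corresponding $w_k$, except with probability $2M\exp(-c\delta^4n/M)\le1/n$. In the exceptional case put $S=0$.

Otherwise, for each bin, the matrix $\operatorname{diag}(\tau_i^2)-w_k^{-1}\mathbf 1\mathbf 1^T$ indexed by its times is non-negative definite, by the Cauchy–Schwarz inequality. Add to $Z_k\mathbf 1$ an independent centred normal vector with this covariance. This produces independent responses $Y_i\sim N(\theta(x_i),\tau_i^2)$ at all $n+v$ times. For the analysis we may suppose that such responses are supplied in the exceptional case too, since this changes the risk by at most $4L^2/n$. The last $v$ pairs then form a validation sample for $\theta$, independent of the first $n$ pairs.

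For $e\in\mathbb R^n$, apply $T_H$ to the pairs $(x_i,\gamma(Y_i+e_i))$, $i\le n$. Divide the result by $\gamma$, truncate it to $[-L,L]$, and call it $f_{H,e}$. Take the prior under which $H\sim Q$ and $e_i\sim N(0,(1-\gamma)\sigma_{(i)}^2/\gamma^2)$, all independently. Let $S$ be the resulting mirror average.

Let $\pi^*$ be obtained from this prior by replacing $Q$ with $P$ and giving $e_i$ the mean $m(x_i)-\theta(x_i)$. Its divergence from the prior is at most $\mathcal K(P,Q)+Cn\Delta^2/\delta$. Under $\pi^*$, given the times, the variables $\gamma(Y_i+e_i)$ are independent $N(\gamma m(x_i),\sigma_{(i)}^2)$. They have exactly the law of dated observations of $\gamma m$. Hence

$$
E\int\|f_{H,e}-m\|^2\,d\pi^*\le\gamma^{-2}\int R(T_H;\gamma m,\nu)\,P(dH).
$$

Now apply Lemma A.1, and pass between $\theta$ and $m$ on both sides by means of $\|f+g\|^2\le(1+\delta)\|f\|^2+2\delta^{-1}\|g\|^2$ and $\|\theta-m\|\le\Delta$. ∎

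**Proof of Theorem 3.2.** Let $\mathbf z$ be the true chronology for the level $l^*$ that attains $D_M(\nu)$. By (2.3), every rank allotted to $B_k$ lies in $(G(k-1),G(k)]$, so the corresponding date is in $B_k$. At most $4q+1$ of the undated observations in $B_k$ are left out.

The total precision of all the training and undated observations in $B_k$ has mean between $(1-\delta/4)W_k(\nu)$ and $W_k(\nu)$. Moreover, $W_k(\nu)\ge c\kappa n/M$, and $4q+1\le5\delta^2n/M$ for large $n$. By (F1), with probability at least $1-1/n$ we have, for all $k$,

$$
w_k\ge(1-\delta/2)W_k(\nu)-(4q+1)/\sigma_2^2\ge(1-\delta)W_k(\nu)+\delta^2n/M .
$$

The second inequality holds for $\delta\le\delta_0(\kappa)$. On this event $w$ covers $\nu$, so the maximum risk of $T_w$ under $\nu_w$ is at most $R^{\rm dat}(\nu)+2/n$.

Condition on all the times. Then $\mathbf z$ and $w$ are fixed, and the $Z_k$ are independent normal variables with variances $1/w_k$. The mean of $Z_k$ is an average of values of $m$ on $B_k$. Lemma A.2 applies with $\Delta=LM^{-\alpha}$, and $\gamma m\in\mathcal M$ by Assumption A2. Therefore

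$$
E\|f_{\mathbf z}-m\|^2\le(1+C\delta)R^{\rm dat}(\nu)+C\delta^{-3}(M^{-2\alpha}+1/n).
$$

By Lemma A.1, with $\pi^*$ concentrated at $\mathbf z$, passing to $\hat m_{\delta,M}$ adds at most $C_\delta D_M(\nu)/n_1$ to the risk. Passing to $\hat m$ adds at most $C(1/\delta+J)(\log n_1)/n_1$. This proves (3.1). ∎

We next record the orders of the benchmarks. From now on, $\psi$ is a fixed infinitely differentiable function with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$.

**Lemma A.3.** *Under Assumption A1, for every $\alpha>0$ and every $\nu$, $R^{\rm dat}(\nu)\le R^{\rm one}\le Cr_{n_1}$. If $\nu\in\mathcal N_\beta$, then $R^{\rm dat}(\nu)\le Cr_{n_2}$. If $\mathcal M=\mathcal H(\alpha,L)$, then $R^{\rm dat}(\nu)\ge cr_n$ for every $\nu$.*

*Proof.* Apply Lemma A.1 to the first record, with the uniform prior on the net in (F2) for $x=n_1^{-1/(2\alpha+1)}$. This gives the first bound. The same argument for the dated second record gives the second bound, since the two norms are then equivalent.

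For the last bound, take $N=\lceil n^{1/(2\alpha+1)}\rceil$ equal cells. At least half of them have $\nu$-measure at most $2/N$. On each such cell, let the curve be either zero or a copy of $\psi$ rescaled to the cell and to height $cN^{-\alpha}$. One change has divergence at most $CnN^{-2\alpha-1}\le C$, and (F3) applies. ∎

**Proof of Theorem 3.3.** No estimator has maximum risk below $R^{\rm dat}(\nu)$. For the upper bound, Assumptions A1 and A3 provide a value of $\kappa$ in Theorem 3.2 that serves for every $\nu$. Fix $\delta\le\delta_0(\kappa)$, and let $M$ be the smallest power of two such that

$$
M^{-2\alpha}\le\delta^4r_n.\tag{A.2}
$$

Then $M$ is of order $n^{1/(2\alpha+1)}$, so $M/n_1=O(r_n)$. By Theorem 3.1(a), the last term of (3.1) is $o(r_n)$. With Lemma A.3, we obtain

$$
\sup_mR(\hat m;m,\nu)\le R^{\rm dat}(\nu)+C\delta r_n+o(r_n).
$$

The estimator does not depend on $\delta$, which may now be sent to zero. The statement about the ratio follows from the lower bound in Lemma A.3. ∎

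We now construct the distribution $\Pi$ of Theorem 3.4. Let $\phi\ge0$ be infinitely differentiable and supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}\phi(x-k)=1$. Let $U_{lk}$ be independent and uniform on $[-1,1]$, and put

$$
g(s)=s+\sum_{l\ge l_0}b_l\sum_{k=1}^{2^l-1}U_{lk}\phi(2^ls-k),\qquad b_l=l\,2^{-l\alpha}.
$$

The term of level $l$ has Hölder norm $O(b_l2^{l\alpha'})$ of any order $\alpha'$, and this is summable for $\alpha'<\alpha$. Since $\alpha>1$, we can fix $l_0$ so that $|g'-1|\le1/2$ always. We write $\Pi$ for the law of the coefficients as well as that of $g$.

For the next lemma, put

$$
h=n^{-1/(2\alpha+1)},\qquad A=\log\log n,\qquad \eta=(\log n)^{-1/4},
$$

and define $l$ by $2^{-l}\le hA^{-\alpha}<2^{1-l}$. Let $\Omega_n$ be the event that at most $4\eta^22^l$ of the coefficients of level $l$ satisfy $|U_{lk}|>1-2\eta^2$. By (F1), $\sum_n\Pi(\Omega_n^c)<\infty$. The lemma shows that the second record carries little information about a curve that is seldom flat.

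**Lemma A.4.** *Let $\alpha>1$, and let Assumption A1 hold. For all large $n$, there is a law $Q_n$ for the record $(s_j,y_{2j})_{j\le n_2}$ with the following property. Let $F\subset\Omega_n$ satisfy $\Pi(F)\ge n^{-2}$, let $m\in\mathcal H(\alpha,L)$, and let $P_m$ be the law of the record when $g$ is drawn from $\Pi(\cdot\mid F)$. Then*

$$
\mathcal K(P_m,Q_n)\le Ch^{-1}\big[A^{-1}+A^{2\alpha}\operatorname{Leb}\{|m'|<2\eta\}\big].
$$

*Proof.* To define $Q_n$, draw a curve uniformly from the net in (F2) with $x=Ah$, draw $g$ from $\Pi$, and generate the record. Given $m$, choose $\bar m$ in the net so that $e=m-\bar m$ satisfies $\|e\|_\infty\le(Ah)^\alpha$. The interpolation inequality $\|e'\|_\infty\le C(x^{-1}\|e\|_\infty+x^{\alpha-1})$, valid on $\mathcal H(\alpha,2L)$ for $0<x\le1$, gives $\|e'\|_\infty\le C(Ah)^{\alpha-1}$. We shall absorb $e$ into the clock.

Let $x_k=g(k2^{-l})-b_lU_{lk}$. This point lies in $[0,1]$ and does not depend on the coefficients of level $l$. Put $v_k=e(x_k)/m'(x_k)$ if $|m'(x_k)|\ge\eta$, and $v_k=0$ otherwise. Since $b_l\ge ch^\alpha A^{-\alpha^2}\log n$, we have $|v_k|\le\eta^2b_l$ for large $n$. Define

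$$
U^*_{lk}=U_{lk}+(v_k/b_l)\,1\{|U_{lk}|\le1-\eta^2\}.
$$

Leave the other levels unchanged, and call the resulting transformation $g^*$.

Under $\Pi$, given the other levels, the $U^*_{lk}$ are independent. Each has a density, relative to the uniform law, that is at most two everywhere and at most one on $[-1+\eta^2,1-\eta^2]$. On $\Omega_n$, at most $4\eta^22^l$ of them fall outside that interval. Hence the law of $g^*$ under $\Pi(\cdot\mid F)$ has density at most $n^2\,2^{4\eta^22^l}$ relative to $\Pi$.

It follows that $Q_n$ is bounded below by $\exp\{-C/(Ah)\}\,n^{-2}\,2^{-4\eta^22^l}$ times the law of a record generated from $\bar m\circ g^*$. By the joint convexity of the divergence,

$$
\mathcal K(P_m,Q_n)\le\frac C{Ah}+2\log n+4\eta^22^l+\frac{n_2}{2\sigma_2^2}\sup_{\Omega_n}\int_0^1(\bar m\circ g^*-m\circ g)^2 .\tag{A.3}
$$

It remains to bound the integral. Fix $s$, and call $k\in\{1,\ldots,2^l-1\}$ active if $|s-k2^{-l}|<2^{-l}$. By the mean value theorem, for some $x$ between $g(s)$ and $g^*(s)$,

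$$
\bar m(g^*(s))-m(g(s))=\sum_{k\text{ active}}\bar m'(x)v_k\,1\{|U_{lk}|\le1-\eta^2\}\,\phi(2^ls-k)-e(g(s)).\tag{A.4}
$$

For large $n$ we have $b_l\le2^{-l}$, so both $x$ and $g(s)$ are within $C2^{-l}$ of each active $x_k$. Therefore $\bar m'(x)-m'(x_k)$ and $m'(g(s))-m'(x_k)$ are $O(n^{-c})$, and

$$
|e(x_k)-e(g(s))|\le C(Ah)^{\alpha-1}2^{-l}\le Ch^\alpha/A .
$$

Thus $\bar m'(x)v_k=e(g(s))+O(h^\alpha/A)$ for each active $k$ with $|m'(x_k)|\ge\eta$.

Consequently, (A.4) is always $O(A^\alpha h^\alpha)$. It is $O(h^\alpha/A)$ unless $s$ is within $2^{-l}$ of an end of $[0,1]$, or some active $k$ has $|U_{lk}|>1-\eta^2$, or $|m'(g(s))|<2\eta$. On $\Omega_n$, these exceptional points have measure at most

$$
2^{1-l}+8\eta^2+2\operatorname{Leb}\{|m'|<2\eta\}.
$$

Substitute these bounds in (A.3). Since $nh^{2\alpha}=1/h$, and $\eta$ is eventually smaller than any fixed power of $1/A$, the lemma follows. ∎

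**Proof of Theorem 3.4.** We may truncate $\tilde m_n$ to $[-L,L]$. Its risk is then continuous in $g$, so its maximum risk is lower semicontinuous and hence measurable. Fix $c_0>0$ and put

$$
F_n=\Omega_n\cap\Big\{\sup_{m\in\mathcal M}R(\tilde m_n;m,g)\le R^{\rm one}-c_0r_n\Big\}.
$$

Suppose that $\Pi(F_n)\ge n^{-2}$ for infinitely many $n$. For these $n$, we construct an estimator from the first record alone whose maximum risk is less than $R^{\rm one}$.

Fix a small $\delta$, and let $\gamma=1-2\delta$. Let $H$ consist of a number $\zeta\in[0,1]$ and a second record. Given a first record, the estimator $T_H$ adds $2\delta\zeta bt_i$ to its responses, applies $\tilde m_n$ to the two records, and subtracts the function $2\delta\zeta bt$. Under $Q$, let $\zeta$ be uniform and let the second record be drawn independently from $Q_n$.

For $m\in\mathcal M$, the function $m_\zeta(t)=\gamma m(t)+2\delta\zeta bt$ belongs to $\mathcal M$ by Assumption A2\*. Under $P$, let $\zeta$ be uniform and let the second record have the law $P_{m_\zeta}$ of Lemma A.4, with $F=F_n$. By the definition of $F_n$, the $P$-average of the risk of $T_H$ at $\gamma m$ is at most $R^{\rm one}-c_0r_n$. For each $t$, the probability that $|m_\zeta'(t)|<2\eta$ is at most $2\eta/(\delta b)$. Lemma A.4 and Fubini's theorem therefore give

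$$
\mathcal K(P,Q)=o(1/h)=o(nr_n),
$$

uniformly in $m$.

Now group the whole first record into $M=\lceil n_1^{2/3}\rceil$ bins, with means $Z_k$ and precisions $w_k$. By (F1), for small $\delta$, condition (2.4) for the experiment with no second record holds with probability at least $1-1/n$. When it fails, use the estimate zero. Otherwise apply Lemma A.2 to that experiment, with $\Delta=L/M$. The resulting estimator does not depend on $m$, and so

$$
R^{\rm one}\le(1+C\delta)(R^{\rm one}-c_0r_n)+o(r_n).
$$

Since $R^{\rm one}\le Cr_n$, this is impossible when $\delta$ is small and $n$ is large.

Hence $\sum_n\Pi(F_n\cup\Omega_n^c)<\infty$. The Borel–Cantelli lemma, applied for $c_0=1,1/2,1/3,\ldots$, proves the first assertion. The second follows from Lemma A.3. ∎

**Proof of Theorem 4.1.** For $\nu\in\mathcal N_\beta$ and $n_2\ge n_1$, Theorem 3.2 applies with $\kappa=1/4$. Also, $R^{\rm dat}(\nu)$ lies between $cr_n$ and $Cr_n$, by Lemma A.3.

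For the upper bound in (a), fix $\delta\le\delta_0$ and let $M$ be the largest power of two not exceeding $\rho^{-1/(2\alpha)}$. Then

$$
M\le n^{1/(2\alpha+1)},\qquad M^{2\alpha+1/\beta}\le n_1,\qquad M^{2\alpha+2}\le n_1n_2 .
$$

By Theorem 3.1(b), $D_M(\nu)/n_1\le C_\delta M^{-2\alpha}\le C_\delta\rho$. Further, $\log M\le C\log n_1$ and $(\log n_1)^2/n_1\le C\rho$. The bound follows from (3.1).

For (b), choose $M$ by (A.2). By Theorem 3.1(b),

$$
\frac{D_M(\nu)}{n_1r_n}\le C_\delta\,\frac{n^{(2\alpha+1/\beta)/(2\alpha+1)}+n^{1/(2\alpha+1)}}{n_1}\to0,
$$

uniformly in $\nu$. The term $\log M\log n_1$ is $O(M^{1/\beta})$ and is negligible for the same reason. We conclude as in the proof of Theorem 3.3.

For the lower bound in (a), the first term of $\rho$ is provided by Lemma A.3. For the other two terms, take $N$ equal cells, a number $0<\eta\le1/N$ and a small constant $c_1>0$. For $\tau\in\{0,1\}^N$, put

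$$
\varphi_\tau(t)=t+c_1\eta\sum_{k=1}^N\tau_k\psi(Nt-k+1),\qquad m_\tau(t)=c_1\eta^\alpha\sin\{4\pi\varphi_\tau(t)/\eta\}.
$$

If $c_1$ is small, $\varphi_\tau$ maps each cell onto itself with derivative in $[1/2,2]$, and $m_\tau\in\mathcal H(\alpha,L)$. Changing $\tau_k$ shifts the phase by $4\pi c_1$ on the middle half of the $k$th cell, which contains at least one full period. The two versions of the curve on that cell are thus at squared distance at least $c\eta^{2\alpha}/N$. The divergence between the corresponding laws of the first record is at most $Cn_1\eta^{2\alpha}/N$. By (F3), the minimax risk is at least $c\eta^{2\alpha}$ whenever the divergences for both records are bounded. We make two choices.

First, let $N=\lceil n_1^{1/(2\alpha\beta+1)}\rceil$ and $\eta=N^{-\beta}$, and let $\nu$ have the distribution function $\varphi_\tau$. Then $\nu\in\mathcal N_\beta$ for small $c_1$. The $\varphi_\tau(u_j)$ are an ordered uniform sample, so the law of the second record does not depend on $\tau$. Since $n_1\eta^{2\alpha}/N\le1$, we obtain the second term of $\rho$.

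Second, let $\nu$ be uniform and $\eta=(n_1n_2)^{-1/(2\alpha+2)}$, so that $\eta^{2\alpha}$ is the third term of $\rho$. If $n_1\eta^{2\alpha}<1$, this term is smaller than the second, and there is nothing to prove. Otherwise take

$$
N=\lfloor n_1\eta^{2\alpha}\rfloor=\lfloor1/(n_2\eta^2)\rfloor .
$$

We have $\eta\le1/N$, because $n_2\ge n_1$ implies $n_2\eta\ge1$. The divergence for the first record is bounded. The second record is generated from the sample $\{\varphi_\tau(u_j)\}$ by a mechanism that does not involve $\tau$. Changing $\tau_k$ alters the density of this sample by $O(N\eta)$ on a single cell, and the density is at least $1/2$. The divergence for the second record is therefore at most $Cn_2N\eta^2\le C$. This gives the third term. ∎

**Proof of Theorem 5.1.** The candidate on the $k$th block depends on the path only through $(a_{k-1},a_k)$. Each measure $\pi_p$ in (2.2) is therefore the law of a Markov chain with $N$ steps and at most $n+1$ states. Its pairwise marginals, which determine the mirror average, are given by the forward–backward recursion in polynomial time.

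Fix $A$. The number of paths is $\binom{N+\lfloor n_2/q\rfloor}{N}$, whose logarithm is at most $C(\log A)/(Ah)$ for large $n$. By Lemma A.1, the two averaging steps add at most $CA^{-1/2}(\log A)r_n+o(r_n)$ to the risk of the candidate for any path determined by the $u_j$.

We take the path in which $a_kq$ is the number of $u_j$ in the first $k$ blocks, rounded down to a multiple of $q$. Every observation allotted to a block then has its true date in that block, and at most $2q$ observations of the block are left out. Write $\tilde u_j$ for the working dates.

Fix $t$, and let $V_i$ be the normalized weights of the smoother at $t$. By (F1), the dated observations alone make its denominator at least $cnh$, except with probability $O(n^{-2})$ uniformly in $t$. Outside this event, $V_i\le C/(nh)$ and the conditional variance given the times is at most $C/(nh)$. The conditional bias is

$$
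\sum_iV_i\{m(x_i)-m(t)\}+\sum_{j\text{ allotted}}V_j\{m(u_j)-m(\tilde u_j)\},\tag{A.5}
$$

where $x_i$ runs over the dated times and the working dates. The first sum is at most $Lh^\alpha$ in absolute value, and the second is at most $L(Ah)^\alpha$. Thus the mean squared error is at most $C_Ar_n$ at every $t$.

Now let $t\in(0,1)$ be a point at which the distribution functions of $\mu$ and $\nu$ have the derivatives $f_1(t)$ and $\nu'(t)$. Almost every $t$ is such a point. Uniformly over intervals $I\subset[t-Ah,t+Ah]$, the number of $u_j$ in $I$ is $n_2\nu'(t)|I|+o_p(nh)$. This follows from differentiability, Chebyshev's inequality and the monotonicity of counting functions. The analogous statement holds for the dated times. The estimates below hold on an event that depends only on the times and has probability tending to one.

On the block containing $t$, the counting functions of the true and the working dates of the allotted observations are both within $Cq$ of the same linear function, whose slope is $n_2\nu'(t)$. Since both lists are ordered, $\sum_j|u_j-\tilde u_j|$ is the integral of the absolute difference of these counting functions. It is therefore at most $CAhq\le Cnh^2/A$. By Jensen's inequality, the second sum in (A.5) is bounded in absolute value by

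$$
L\Big(\sum_jV_j|u_j-\tilde u_j|\Big)^\alpha\le C(h/A)^\alpha .
$$

In particular, the conditional mean squared error is at most $Cr_n$, with $C$ free of $A$.

Suppose further that $[t-h,t+h]$ lies inside the block. The total precision of the $x_i$ in any subinterval $I$ of it is $w(t)|I|+O\{A^{-1/2}hw(t)\}$. Integration by parts against $K$ and $K^2$ shows that the conditional variance is

$$
\frac{\int K^2}{h\,w(t)}+O(A^{-1/2}r_n).
$$

It also shows that the distribution with masses $V_i$ at $x_i$, and the distribution with density $K_h(\cdot-t)$, have distribution functions within $CA^{-1/2}$ of each other. They can thus be coupled at mean distance $ChA^{-1/2}$. Hence the first sum in (A.5) equals $K_h*m(t)-m(t)+O(A^{-\alpha/2}h^\alpha)$.

The points within $h$ of an end of a block have measure at most $3/A$ for large $n$. The events excluded above contribute $o(r_n)$ to the integrated risk, uniformly in $m$, by the bound $C_Ar_n$ and dominated convergence. So the risk of $\check m$ exceeds the integral in (5.1) by at most

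$$
C(A^{-\alpha/2}+A^{-1/2}\log A)\,r_n+o(r_n).
$$

Since $\check m$ does not depend on $A$, letting $A\to\infty$ completes the proof. ∎
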